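# More Machines, Fewer Rounds: The Optimal Communication Complexity of Federated Deep AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated deep AUC maximization (FDAM) trains a network to rank positive examples above negative ones while the data stay on $K$ heterogeneous machines. Under a Polyak–Łojasiewicz (PL) condition, the algorithm CODASCA of Yuan et al. has a communication complexity that is constant in $K$ and in the accuracy $\epsilon$, apart from a factor $\log(1/\epsilon)$. We determine when this factor can be removed. For analytic networks with a large number $d$ of parameters, we find the optimal number of rounds over all protocols, as a function of $\epsilon$, $K$ and the message size. The optimum decreases with the number of machines, even under arbitrary heterogeneity. With messages of the size of the model and $K\ge d^{1+\delta}$, it is
$$\Theta\Big(1+\frac{\log(1/\epsilon)}{\log K}+\frac{\log\log(1/\epsilon)}{\log\log_d(Kd)}\Big).$$
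With messages of any polynomial size, a constant number of rounds is possible if and only if $K\ge\epsilon^{-c}$ and $K\ge d^{\log^c(1/\epsilon)}$ for some constant $c>0$. For polynomial $K$ and message size we also find the leading constants. The lower bounds allow unlimited computation and hold for the AUC score itself.

## 1. Introduction

In federated learning, several data owners train one model without moving their data. When one class is rare, as in screening for a disease, the natural target is the area under the ROC curve (AUC). Each round of communication requires all owners to synchronize, so the number of rounds is a central cost.

Yuan, Guo, Xu, Ying and Yang [1] showed that control variates reduce this cost to $\widetilde O(1/\mu)$ under a $\mu$-PL condition. They describe this as a constant communication complexity, because neither $K$ nor $\epsilon$ appears in it. The notation hides one factor: their algorithm runs $O(\mu^{-1}\log(1/\epsilon))$ stages, each with the same number of rounds.

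This leaves two questions. Can the number of rounds be literally independent of the accuracy? And is independence of $K$ the best one can hope for? One might expect so, since each new machine brings another unrelated local objective. We show that the two questions are linked: additional machines can pay for accuracy, at a rate that we determine.

**Table 1.** Rounds needed for accuracy $\epsilon$, with the PL and smoothness constants fixed. Here $L=\log(1/\epsilon)$ and $B$ is the number of bits per machine per round. "Optimal" means optimal over all protocols in the setting of Section 3.

| | Machines | $B$ | Rounds |
|---|---|---|---|
| CODASCA [1] | any | $\widetilde O(d)$ | $O(L)$ |
| Distributed Newton (strongly convex) | any | $\widetilde O(d^2)$ | $O(\log L)$ |
| Optimal | $K\le d^{1-\delta}$ | $\widetilde O(d)$ | $\Theta(L)$ |
| Optimal | $K\ge d^{1+\delta}$ | $\widetilde O(d)$ | $\Theta\big(1+\frac{\log L}{\log\log_d(KB)}+\frac{L}{\log K}\big)$ |
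| Optimal | any | $\ge d^{2+\delta}$ | $\Theta\big(1+\frac{\log L}{\log\log_d(KB)}+\frac{\log^+(L/\log K)}{\log\log_dB}\big)$ |

The paper makes three contributions.

- **An algorithm.** FedSTE averages short random sketches of the local Taylor expansions. With model-size messages, $K\ge d^{1+\delta}$ and $\epsilon\ge K^{-O(1)}$, it takes $O(\log\log d)$ rounds. This bound contains no factor depending on $K$ or $\epsilon$.
- **A matching lower bound.** No protocol does better. Together the bounds show that convergence has two phases. The total bandwidth $KB$ sets the order of convergence until the error is polynomially small in $d$. After that, the individual bandwidth $B$ sets the order, and the number of machines contributes only a fixed factor per round.
- **A criterion for constant communication complexity.** Corollary 1 gives a necessary and sufficient condition.

## 2. Related Work

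**Federated AUC maximization.** Ying et al. [2] wrote the square surrogate of AUC as a min-max problem, and Liu et al. [3] analyzed it for deep networks under a PL condition. Guo et al. [4] gave a federated algorithm, which [1] improved. Later work treats general pairwise losses [5] and cyclic participation [6]. In none of these bounds does the number of rounds fall as $K$ grows.

**Higher-order methods.** Methods using $p$ derivatives converge locally with order $p$ [7]. FedNL [8] learns the local Hessians over time from compressed messages, and FLECS [9] sketches them. Zhang [10] reports that sending third derivatives saves rounds. That independent compression errors average out over machines is standard in distributed mean estimation [11]. FedSTE applies this idea to derivatives of all orders.

**Lower bounds.** Arjevani and Shamir [12] prove round lower bounds for algorithms that obey a span condition. Without that condition they treat one round, and they ask about several rounds. Recent bounds for distributed saddle problems also use a span condition [13]. A $\log\log(1/\epsilon)$ bound is known for second-order oracles [14], but it does not apply to machines that know their whole objective.

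Our construction alternates a chain between two groups of machines, as in [12], and follows the round-by-round pattern of pointer chasing [15]. The Fisher information estimate in Lemma 10 is due to Barnes, Han and Özgür [16, 17]. Passing from Fisher information to mutual information through a log-Sobolev inequality appears in [18].

## 3. Preliminaries and Notations

Machine $k\in\{1,\dots,K\}$ holds a distribution $\mathbb P_k$ of examples $(x,y)$ with $y=\pm1$. The pooled distribution $\frac1K\sum_k\mathbb P_k$ has known class ratios $\pi_\pm$. For a network $h(w;x)$ with $w\in\mathbb R^d$, the objective is
$$\Phi(w)=\mathbb E\big[(1-h(w;x)+h(w;x'))^2\mid y=1,\ y'=-1\big].$$
Optimizing out the auxiliary variables $a,b,\alpha$ of the min-max problem in [1] gives $\pi_+\pi_-(\Phi-1)$, so the two problems are equivalent. Define the local moments
$$V_k^\pm(w)=\frac{\mathbb E_k[h\,\mathbb I_{[y=\pm1]}]}{\pi_\pm},\qquad U_k(w)=\sum_\pm\frac{\mathbb E_k[(h^2\mp2h)\,\mathbb I_{[y=\pm1]}]}{\pi_\pm}.$$
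If $U,V^\pm$ are their averages over $k$, then $\Phi=1+U-2V^+V^-$.

**Notations.** $\mathcal W$ is the unit ball and $\Phi_*=\min_{\mathcal W}\Phi$. For a tensor $T$, $\|T\|$ is its norm as a multilinear form and $\|T\|_F$ is its Frobenius norm. If $T$ has order $j+1$, then $T[s^j]$ is the vector obtained by putting $s$ in the last $j$ slots. Logarithms are natural unless a base is shown, and $\log^+=\max\{\log,0\}$. We write
$$L=\log(1/\epsilon),\qquad \bar L=\min\{L,\log d\},\qquad \beta=\log_dB,\qquad \gamma=\log_d(KB).$$

**Assumption 1.** For constants $0<\mu\le1$ and $M\ge3$, the following hold on $\mathcal W$.

(i) Initial gap: $\Phi(0)-\Phi_*\le\mu/200$.

(ii) PL condition: $\mu(\Phi(w)-\Phi_*)\le\frac12\|\nabla\Phi(w)\|^2$.

(iii) Analyticity: $|V_k^\pm|\le M$, and $\|\nabla^{j+1}G_k\|\le j!\,M^{j+1}$ for all $k$, all $j\ge0$ and $G_k\in\{U_k,V_k^+,V_k^-\}$.

**Remark.** Part (i) fixes the unit of length so that the ball contains the optimization path. The PL condition of [1] implies a PL condition for $\Phi$. Part (iii) is stronger than the smoothness assumed in [1]. It holds for some $M$ whenever the inputs are bounded and the activations are analytic, such as tanh, softplus or GELU. The local objectives may be non-convex and unrelated to one another.

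**Protocols.** In each round the server sends arbitrary messages and every machine replies with $B$ bits. A reply may depend in any way on $\mathbb P_k$, on the messages received so far, and on shared randomness. At the end the server outputs $\hat w\in\mathcal W$. Let $R^*$ be the least number of rounds that guarantees $\Phi(\hat w)-\Phi_*\le\epsilon$ with probability $2/3$, for all networks and data satisfying Assumption 1.

**Asymptotics.** We fix $\mu$, $M$ and a margin $\delta\in(0,1]$, and hidden constants may depend on them. We let $d\to\infty$ and $L\to\infty$ with $L\le d^{o(1)}$, which includes every $\epsilon=1/\mathrm{poly}(d)$. The parameters $K\ge2$ and $B\ge\omega d$ are arbitrary functions of $d$. Here $\omega=C_0L^2\log d=d^{o(1)}$, for a large constant $C_0$, pays for finite precision. A *model-size* message has $B=\omega d$.

The optimal rate will be
$$\mathcal R=\begin{cases}L, & \gamma\le2-\delta,\\[4pt] 1+\dfrac{\log L}{\log\gamma}+\dfrac{L}{\log K}, & \beta\le2-\delta,\ \ \gamma\ge2+\delta,\\[8pt] 1+\dfrac{\log L}{\log\gamma}+\dfrac{\log^+(L/\log K)}{\log\beta}, & \beta\ge2+\delta.\end{cases}$$

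For sharper statements, fix integers $1\le p\le q$ with $q\ge2$. We say that $(K,B)$ has *type* $(p,q)$ if
$$\omega d^p\le B\le d^{p+1-\delta},\qquad KB\le d^{q+1-\delta},\qquad\text{and}\quad KB\ge d^{q+\delta}\ \text{ when } q>p.$$
In that case constants may also depend on $p$ and $q$, and we put
$$\mathcal R_{p,q}=\log_q\bar L+\begin{cases}(1+o(1))\,L/\log(KB/d^2), & p=1,\\ \log_p(L/\bar L), & p\ge2.\end{cases}$$

## 4. FedSTE: Sketched Taylor Expansions

A model-size message says almost nothing about a local Hessian. However, the server needs only the average Hessian, and the errors of $K$ independent sketches partly cancel. The same is true of higher derivatives.

In FedSTE each machine sends its first $p$ derivatives in full and sketches the derivatives of orders $p+1,\dots,q$. For a large absolute constant $C_1$, set
$$n=\lfloor B/\omega\rfloor,\qquad A=C_1M^3/\mu,\qquad r_0=1/(eA^2),$$
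$$\Psi(r)=\max\Big\{\sqrt\epsilon,\ \ (Ar)^q,\ \ \max_{p\le j<q}\sqrt{\tfrac{d^{j+1}}{Kn}}\,(Ar)^j\Big\}.$$

---
**Algorithm 1: FedSTE$(p,q)$**

1. Set $w=0$.
2. *(Warm start.)* Let $g=\hat g(0)$, where $\hat g=\mathrm{Expand}(w,1,1)$. If $\|g\|>\frac45\mu r_0$, set $w\leftarrow w-g/(6M^3)$ and repeat this step.
3. Set $r=r_0$. While $r>\sqrt\epsilon$:
   - $\hat g=\mathrm{Expand}(w,p,q)$;
   - $w\leftarrow w+\arg\min_{\|s\|\le r}\|\hat g(s)\|$;
   - $r\leftarrow\Psi(r)$.
4. Return $w$.

---
**Algorithm 2: Expand$(w,p,q)$** (one round)

1. The server broadcasts $w$. Steps 2 and 3 are carried out for each $G\in\{U,V^+,V^-\}$.
2. Machine $k$ forms $T_{k,j}=\nabla^{j+1}G_k(w)/j!$ for $0\le j<q$. It sends the following numbers, rounded to multiples of $\xi=\mu\sqrt\epsilon/(208Md^{q/2})$:
   - $V_k^\pm(w)$, and all entries of $T_{k,j}$ for $j<p$;
   - $y_{k,j,l}=\langle T_{k,j},\Gamma_{k,j,l}\rangle$ for $p\le j<q$ and $1\le l\le n$, where the $\Gamma_{k,j,l}$ are fresh shared tensors of independent random signs.
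3. For $j<p$, the server lets $\hat T_j$ be the average of the tensors received. For $j\ge p$, it sets $\hat T_j=\frac1{Kn}\sum_{k,l}y_{k,j,l}\Gamma_{k,j,l}$. It defines $g_G(s)=\sum_{j<q}\hat T_j[s^j]$.
4. Let $\hat V^\pm(s)$ be the average of the values received plus $\int_0^1\langle g_{V^\pm}(\tau s),s\rangle\,d\tau$, clipped to $[-M,M]$.
5. Return the function $\hat g=g_U-2\hat V^+g_{V^-}-2\hat V^-g_{V^+}$.

---

**Lemma 1** (One call of Algorithm 2). *Let $1\le p\le q\le L$ and $n\ge d^p$. Suppose $\|w\|\le3/4$, $r\le1/8$ and $\|\nabla\Phi(w)\|\le\mu r$. Then each message has at most $B$ bits. With probability at least $1-3qe^{-d}$, the point $w^+=w+\arg\min_{\|s\|\le r}\|\hat g(s)\|$ satisfies*
$$\|\nabla\Phi(w^+)\|\le\mu\Psi(r).$$

**Remark.** Both phases are visible in $\Psi$. While $r$ is large, the term $(Ar)^q$ dominates and the method has order $q$, although no single machine can transmit its $q$-th derivative when $q>p$. For small $r$ the term $j=p$ dominates. If $p=1$, each round then multiplies the radius by about $\sqrt{d^2/(KB)}$.

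**Theorem 1.** *Under Assumption 1:*

*(a) $R^*=O(\mathcal R)$.*

*(b) If $(K,B)$ has type $(p,q)$, then $R^*\le\mathcal R_{p,q}+O(1)$.*

*FedSTE attains these bounds. When $\gamma\le2-\delta$, only its warm start is used, with $r_0=\sqrt\epsilon$.*

**Remark.**

(i) Take model-size messages, $K\ge d^{1+\delta}$ and $\epsilon\ge K^{-O(1)}$. Then $L=O(\log K)=O(\gamma\log d)$, so $\mathcal R=O(\log\log d)$.

(ii) With $r_0=1/(eA^2)$, the warm start takes $O(A\log A)$ rounds. The cost $\widetilde O(1/\mu)$ is thus paid once, and is no longer multiplied by $\log(1/\epsilon)$.

(iii) Exact expectations are not needed. If Assumption 1(iii) holds for each single example, then $\widetilde O\big(1+\frac1{K\epsilon}+\frac d{K\sqrt\epsilon}\big)$ examples per machine suffice (Appendix B.4).

## 5. A Lower Bound for All Protocols

FedSTE makes no local updates, and it discards its sketches after each round. This suggests room for improvement.

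> *Can local training, control variates, or any other use of the same bandwidth save further rounds?*

The answer is no, up to the precision of Theorem 1. In our hard instance the minimizer consists of $R+1$ blocks. Each block is essentially a random polynomial of the previous one, and we call this polynomial a *link*. Odd machines hold the odd links and even machines hold the even links.

Link $i$ has a degree $j_i$ and a strength $\theta_i$, and it is protected in one of two ways.

- A *clean* link has $\theta_i=1$. Its owners know it exactly, but it has too many coefficients for the total bandwidth.
- A *masked* link has $\theta_i<1$. Each owner sees it under independent noise. The noise nearly cancels in the pooled objective, but it uses up the bandwidth.

**Lemma 2** (One link per round). *Fix $R\ge0$, degrees $j_1,\dots,j_{R+1}\ge1$ and strengths $\theta_1,\dots,\theta_{R+1}\in(0,1]$. Put*
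$$J=\prod_ij_i,\qquad \eta=\frac{10^{-5}}{(R+1)J^9},\qquad m=\Big\lfloor\frac d{R+1}\Big\rfloor .$$
*Suppose that $m\ge1/\eta$ and that for every $i$,*
$$\theta_i^2KBR\le\eta^2m\binom m{j_i},\tag{1}$$
$$\text{either }\ \theta_i=1,\quad\text{or}\quad \frac1{\eta\sqrt K}\le\theta_i\le\eta\ \text{ and }\ K\le e^{m/2}.\tag{2}$$
*Let $0<c\le10^{-4}\sqrt\mu$, and define $\varrho_0=1$ and $\varrho_i=\frac{\theta_i}4(c\varrho_{i-1})^{j_i}$. There is a network such that, for every $R$-round protocol, some data satisfying Assumption 1 give*
$$\Phi(\hat w)-\Phi_*>\varrho_{R+1}^2/2$$
*with probability at least $0.9$.*

**Remark.** Condition (1) permits a strength of about $\min\{1,\sqrt{d^{j+1}/(KB)}\}$ at degree $j$. These are the coefficients that appear in $\Psi$, which is why the bounds match.

**Theorem 2.** *Under Assumption 1:*

*(a) $R^*=\Omega(\mathcal R)$.*

*(b) If $(K,B)$ has type $(p,q)$, then $R^*\ge\mathcal R_{p,q}-O(1)$.*

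**Corollary 1** (Constant communication complexity). *Let $\omega d\le B\le d^{O(1)}$. Then $R^*=O(1)$ if and only if there is a constant $c_0>0$ such that, for all large $d$,*
$$K\ge\max\big\{\epsilon^{-c_0},\ d^{\,L^{c_0}}\big\}.$$
*When this holds, model-size messages already suffice.*

**Remark.**

(i) On the hard instances $\Phi$ is strongly convex, and the drift between local gradients is an arbitrarily small constant. The AUC gap to the best model in $\mathcal W$ equals $(\Phi(\hat w)-\Phi_*)/8$. Theorem 2 therefore also holds for the AUC score, and changing the surrogate cannot help.

(ii) How the bandwidth is divided matters. Let $KB=d^{3.5}$ and $L\ge\log d$. With two machines, $R^*=\log_3L+O(1)$. With model-size messages, $R^*=\log_3\log d+(\frac23+o(1))L/\log d+O(1)$.

(iii) Both theorems also hold for ordinary federated minimization of $\frac1K\sum_kU_k$. The algorithm applies with $V^\pm=0$, and the hard instances have this form.

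## 6. Conclusion

We determined how the number of rounds in FDAM depends on the accuracy, the number of machines and the message size. With messages of polynomial size, a literally constant number of rounds is impossible for a few hospitals. It is possible for a sufficiently large population of machines, however heterogeneous.

The results concern communication only: FedSTE handles large tensors and solves a non-convex subproblem at the server. With model-size messages, the gain requires more machines than parameters, and Theorem 2 shows that this is unavoidable. We have not determined the optimal dependence on $\mu$ and $M$, or the behavior at the thresholds excluded by the margin $\delta$.

## Appendix A. Auxiliary Lemmas

The three lemmas in this section are known.

**Lemma 3.** *If $\|\nabla\Phi(w)\|\le\mu r$ and $\|w\|+r<1$, then $\Phi(w)-\Phi_*\le\mu r^2/2$, and $\nabla\Phi$ vanishes at a point within distance $r$ of $w$.*

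*Proof.* The first claim is the PL condition. Along the gradient flow from $w$, the same condition gives $\frac d{dt}\sqrt{\Phi-\Phi_*}\le-\sqrt{\mu/2}\,\|\dot w\|$. So the flow has length at most $r$, and it converges to a minimizer in the interior of $\mathcal W$. ∎

**Lemma 4.** *There is a set of at most $(4l+1)^{lm}$ tuples of unit vectors on which every $l$-linear form on $\mathbb R^m$ attains at least half its norm in absolute value.*

*Proof.* Take a $\frac1{2l}$-net of the sphere in each slot. Each net has at most $(4l+1)^m$ points [22, Section 4.2]. Moving the $l$ arguments to the nets changes the value by at most half the norm. ∎

**Lemma 5** ([19, 20]). *Let $\nu$ be the law of a matrix with independent $N(0,1/m)$ entries and let $\kappa=m$. Alternatively, let $\nu$ be Haar measure on $SO(m)$ and let $\kappa=(m-2)/4$. For every $\nu'=f\nu$, in the Frobenius metric,*
$$W_2(\nu',\nu)^2\le\frac2\kappa\,\mathrm{KL}(\nu'\|\nu),$$
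*and, if $f$ is smooth and positive,*
$$\mathrm{KL}(\nu'\|\nu)\le\frac1{2\kappa}\int\|\nabla\log f\|_F^2\,d\nu'.$$

Here $W_2$ is the Wasserstein distance, and $(m-2)/4$ is the Ricci curvature of $SO(m)$ [21]. In both cases $\kappa\ge m/8$ when $m\ge4$.

## Appendix B. Analysis of FedSTE

### B.1 Lemmas

**Lemma 6.** *Let $n\ge d$, $r\le1/2$ and $\|w\|+r\le1$. With probability at least $1-3(q-p)e^{-d}$, the output of Algorithm 2 satisfies, for all $\|s\|\le r$,*
$$\|\hat g(s)-\nabla\Phi(w+s)\|\le\frac\mu8\Big(\sqrt\epsilon+(Ar)^q+\max_{p\le j<q}\sqrt{\tfrac{d^{j+1}}{Kn}}(Ar)^j\Big).$$
*An empty maximum is zero.*

*Proof.* Fix $G$ and write $T_j=\frac1K\sum_kT_{k,j}$. We first ignore rounding.

Each of the $d^j$ fibers of $T_{k,j}$ has norm at most $M^{j+1}$, so $\|T_{k,j}\|_F\le d^{j/2}M^{j+1}$. For $j\ge p$ and a tensor product $W$ of unit vectors,
$$\langle\hat T_j-T_j,W\rangle=\frac1{Kn}\sum_{k,l}\big(\langle T_{k,j},\Gamma_{k,j,l}\rangle\langle\Gamma_{k,j,l},W\rangle-\langle T_{k,j},W\rangle\big).$$
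The summands are independent. Each is a centered product of two sub-Gaussian variables, so its sub-exponential norm is at most $Cd^{j/2}M^{j+1}$. By Bernstein's inequality [22, Section 2.8], with probability $1-2e^{-t}$ the average has absolute value at most
$$Cd^{j/2}M^{j+1}\big(\sqrt{t/(Kn)}+t/(Kn)\big).$$
Take $t=C(j+1)^2d$, apply Lemma 4, and use $Kn\ge d$. With probability $1-e^{-d}$,
$$\|\hat T_j-T_j\|\le C(2M)^{j+1}\sqrt{d^{j+1}/(Kn)}.$$

Rounding changes each $\hat T_j$ by at most $\xi d^{(j+1)/2}$ in Frobenius norm. Taylor's theorem now gives $\|g_G(s)-\nabla G(w+s)\|\le E$ for $\|s\|\le r$, where
$$E=2\xi d^{q/2}+M^{q+1}r^q+C\sum_{j=p}^{q-1}(2M)^{j+1}\sqrt{\tfrac{d^{j+1}}{Kn}}\,r^j.$$
It follows that $|\hat V^\pm(s)-V^\pm(w+s)|\le\xi+E\le2E$. Since $|\hat V^\pm|\le M$ and $\|\nabla V^\pm\|\le M$,
$$\|\hat g(s)-\nabla\Phi(w+s)\|\le E+12ME\le13ME.$$
The first term of $E$ contributes $\mu\sqrt\epsilon/8$. The other two obey the stated bounds when $C_1$ is large, because $\sum_{j\ge1}(2M)^{j+1}A^{-j}\le8M^2/A$. ∎

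**Lemma 7.** *If $\sqrt\epsilon\le r_0\le1$, the warm start ends after $O(A\log(A/r_0))$ rounds. It ends at a point with $\|w\|\le1/2$ and $\|\nabla\Phi(w)\|\le\mu r_0$.*

*Proof.* Assumption 1(iii) gives $\|\nabla\Phi\|\le5M^2$ and $\|\nabla^2\Phi\|\le H:=6M^3$. Lemma 6 with $r=0$ gives $\|g-\nabla\Phi(w)\|\le\mu r_0/5$. This proves the gradient bound at termination.

Before termination, $\|g-\nabla\Phi(w)\|\le\|g\|/4$. A step has length less than $1/2$, so from $\|w\|\le1/2$ it stays in $\mathcal W$. Let $\Delta$ and $\Delta'$ be the objective gaps before and after the step. Smoothness and the PL condition give
$$\Delta-\Delta'\ge\frac{\|g\|^2}{4H},\qquad\sqrt{2\mu\Delta}\le\frac54\|g\|.$$
Hence $\sqrt\Delta-\sqrt{\Delta'}\ge\frac{\sqrt{2\mu}}{10}\cdot\frac{\|g\|}H$. Summing and using Assumption 1(i), the path has length at most $1/2$. By induction all iterates satisfy $\|w\|\le1/2$.

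The two displayed inequalities also give $\Delta'\le(1-\frac{8\mu}{25H})\Delta$. Since $\Delta\ge\mu^2r_0^2/(7H)$ whenever a step is taken, the bound on the number of rounds follows. ∎

### B.2 Proof of Lemma 1

A machine sends $O(d^p+qn)=O(Ln)$ numbers, each of magnitude at most $(Md)^q$. At precision $\xi$, each takes $O(L\log d)$ bits. The total is at most $\omega n\le B$.

By Lemma 6, the error of $\hat g$ is at most $\frac38\mu\Psi(r)$ on the ball of radius $r$. By Lemma 3, this ball contains a point $s^*$ with $\nabla\Phi(w+s^*)=0$. So the minimum of $\|\hat g\|$ is at most $\frac38\mu\Psi(r)$, and $\|\nabla\Phi(w^+)\|\le\frac34\mu\Psi(r)$. ∎

### B.3 Main Proof of Theorem 1

If $\gamma\le2-\delta$, apply Lemma 7 with $r_0=\sqrt\epsilon$.

In all other cases we use $q\ge2$, and the warm start takes $O(1)$ rounds. Write the radius as $r=e^{-\lambda}/A^2$, so that $\lambda=1$ initially. Until the loop ends, the definition of $\Psi$ gives
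$$\lambda^+\ge\min\Big\{q\lambda,\ \min_{p\le j<q}(j\lambda+b_j)\Big\},\qquad b_j=\tfrac12\log\frac{Kn}{d^{j+1}}-\log A.\tag{3}$$
The loop has ended once $\lambda\ge L/2$.

Below we always have $b_j\ge1$ for $p\le j<q$. Then $\lambda^+\ge\lambda+1$, so the loop has at most $L$ rounds and $\|w\|\le\frac12+2r_0\le\frac34$ throughout. Thus Lemma 1 applies in every round, with total failure probability at most $3L^2e^{-d}=o(1)$. By Lemma 3 the final gap is at most $\epsilon$. It remains to count rounds.

**(a)** Let $q=\min\{\max\{2,\lfloor\gamma/2\rfloor\},\lfloor L\rfloor\}$. Let $p=1$ if $\beta\le2-\delta$. Otherwise define $p$ like $q$, with $\beta$ in place of $\gamma$.

Then $p\le q$, $n\ge d^p$ and $q\le2\gamma/(2+\delta)$. For $j<q$ and large $d$, this gives $b_j\ge\frac\delta8\log(KB)$. Therefore
$$\lambda^+\ge\min\big\{q\lambda,\ p\lambda+\tfrac\delta8\log K\big\}.$$
The first term is the smaller one in at most $1+\log_qL$ rounds. The second is the smaller one in $O(1+L/\log K)$ rounds if $p=1$, and in $O(1+\log^+(L/\log K)/\log p)$ rounds if $p\ge2$.

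Finally, $\log q=\Omega(\min\{\log\gamma,\log L\})$, and $\log p=\Omega(\min\{\log\beta,\log L\})$ when $p\ge2$. The total is $O(\mathcal R)$.

**(b)** Use the given $p$ and $q$. For $p\le j<q$ we have $b_j\ge\frac\delta3\log d$. By (3), each round either multiplies $\lambda$ by $q$ or adds $\frac\delta3\log d$ to it. So $\lambda\ge\bar L$ after $\log_q\bar L+O(1)$ rounds. If the loop has not ended by then, $\lambda\ge\log d$.

If $p\ge2$, each further round multiplies $\lambda$ by at least $p$. So $\log_p(L/\bar L)+1$ further rounds suffice.

If $p=1$, then $j\lambda+b_j$ is now increasing in $j$, and $b_q\le0$. Hence (3) gives
$$\lambda^+\ge\lambda+b_1=\lambda+\big(\tfrac12-o(1)\big)\log(KB/d^2).$$
So $(1+o(1))L/\log(KB/d^2)+1$ further rounds suffice. ∎

### B.4 Sample Complexity

Suppose Assumption 1(iii) also holds when $\mathbb P_k$ is replaced by any single example, with $\pi_\pm$ unchanged. In each round, let each machine use the empirical distribution of $n_{\mathrm s}$ fresh examples. Each pooled tensor is then an average of $Kn_{\mathrm s}$ independent bounded terms.

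For $j\ge1$, Hoeffding's inequality and Lemma 4 bound the sampling error of $T_j$ by $C(2M)^{j+1}\sqrt{d/(Kn_{\mathrm s})}$, with probability $1-e^{-d}$. For $T_0$ and the values $V^\pm(w)$, Chebyshev's inequality bounds it by $O(\sqrt{L/(Kn_{\mathrm s})})$ in all $O(L)$ rounds, with probability $0.9$.

Take $Kn_{\mathrm s}\ge C(L/\epsilon+d/\sqrt\epsilon)$ with $C$ large. The error in Lemma 6 then grows by at most $\frac\mu{16}\max\{\sqrt\epsilon,\epsilon^{1/4}r\}$. Lemma 7 is unaffected, since $\frac18+\frac1{16}<\frac15$. Lemma 1 holds with $\max\{\Psi(r),\epsilon^{1/4}r\}$ in place of $\Psi(r)$, and we update the radius accordingly. The new term is the larger one in at most two rounds before $r\le\sqrt\epsilon$. So at most two rounds are added.

## Appendix C. Proof of Lemma 2

### C.1 The Instance

**Features.** For a degree $j$, put $N=\binom mj$ and define $Y:\mathbb R^m\to\mathbb R^N$ by
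$$Y(v)=\Big(\sqrt{j!}\,\prod_{l\in\Omega}v_l\Big)_{\Omega\subset[m],\ |\Omega|=j}.$$
The degree will be clear from context. We have $Y(v)=Pv^{\otimes j}$ for a matrix $P$ with orthonormal rows.

For $S\in\mathbb R^{m\times N}$, let $\|S\|_\circ$ be the norm of the form $\langle z_0,SP(z_1\otimes\cdots\otimes z_j)\rangle$. The map $v\mapsto SY(v)$ is $j\|S\|_\circ$-Lipschitz on the unit ball. If $u$ is uniform on the sphere, symmetry under sign changes and permutations gives
$$\mathbb E\,Y(u)Y(u)^\top\preceq I/N.\tag{4}$$
Write $\operatorname{dir}(a)=a/\|a\|$, and recall that $\|\operatorname{dir}(a)-\operatorname{dir}(b)\|\le2\|a-b\|/\|a\|$.

**Random links.** Call a matrix *Gaussian* if its entries are independent $N(0,1/m)$. Let $\nu_1$ be Haar measure on $SO(m)$. For $j\ge2$, let $\nu_j$ be the Gaussian law on $\mathbb R^{m\times N}$. For Gaussian $S$ and any $j\ge1$, Lemma 4 gives
$$\Pr(\|S\|_\circ>8j)\le2(4j+5)^{(j+1)m}e^{-8j^2m}\le e^{-m}.\tag{5}$$

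For $S$ in the support of $\nu_j$ and a unit vector $u$, call $(S,u)$ *regular* if $\|S\|_\circ\le8j$ and $\|SY(u)\|\ge1/2$. For a regular pair and any unit vector $v$,
$$\|\operatorname{dir}(SY(u))-\operatorname{dir}(SY(v))\|\le j^7\|u-v\|.\tag{6}$$
Indeed, for $j=1$ the map is an isometry, and for $j\ge2$ the constant is at most $32j^2\le j^7$.

If $S\sim\nu_j$ and a uniform $u$ are independent, then
$$\Pr\big((S,u)\text{ is not regular}\big)\le6j^2/m.\tag{7}$$
This is trivial for $j=1$. For $j\ge2$, note that $\|Y(u)\|^2\ge1-\binom j2\sum_lu_l^4$ and $\mathbb E\sum_lu_l^4\le3/m$. Markov's inequality gives $\Pr(\|Y(u)\|^2<\frac12)\le3j^2/m$. Given $u$, the variable $\|SY(u)\|^2$ is distributed as $\|Y(u)\|^2\chi_m^2/m$, and $\Pr(\chi_m^2/m<\frac12)\le8/m$. Adding (5) proves (7).

**The chain.** Independently draw $u_0$ uniform on the sphere and $S_i\sim\nu_{j_i}$. Set
$$u_i=\operatorname{dir}(S_iY(u_{i-1})).$$
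By rotation invariance, each $u_i$ is uniform given $u_{i-1}$.

Let $\mathcal K_i$ be the set of machines $k\equiv i\pmod 2$, so that $|\mathcal K_i|\ge K/3$. For $k\in\mathcal K_i$, set $S_{k,i}=S_i$ if link $i$ is clean. If it is masked, set $S_{k,i}=\theta_iS_i+Z_{k,i}$ with independent Gaussian matrices $Z_{k,i}$.

Let $w_1,\dots,w_{R+1}\in\mathbb R^m$ be disjoint blocks of $w$, and put $w_0=u_0$. Machine $k$ receives the polynomial
$$\psi_k(w)=\frac{\|w\|^2}2+\sum_{i\equiv k}\frac K{|\mathcal K_i|}\Big(-c^{j_i}\langle w_i,S_{k,i}Y(w_{i-1})\rangle+\frac{\mathbb I_{[\theta_i=1]}}2\,c^{2j_i}\|S_{k,i}Y(w_{i-1})\|^2\Big).$$
Let $\bar\psi$ be the average of the $\psi_k$.

Let $\mathcal G$ be the event that:

- every pair $(S_i,u_{i-1})$ is regular;
- for every masked link, $\|Z_{k,i}\|_\circ\le8j_i$ for all $k\in\mathcal K_i$;
- for every masked link, the average $\bar Z_i$ of the $Z_{k,i}$ satisfies $\|\bar Z_i\|_\circ\le14j_i\eta\theta_i$.

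The matrix $\sqrt{|\mathcal K_i|}\,\bar Z_i$ is Gaussian. So (2), (5) and (7) give
$$\Pr(\mathcal G^c)\le(R+1)\big(6J^2/m+2e^{-m/2}\big)\le10^{-4}.$$

**The network and data.** An input is $x=(\psi,\zeta)$, where $\zeta\in[-2,2]$ and $\psi$ is the coefficient list of a polynomial with $|\psi|\le0.6$ on $\mathcal W$. The network is
$$h(w;x)=-\psi(w)+\zeta\sqrt{1-\psi(w)^2}.$$
On machine $k$ both labels are equally likely. A positive example is $(\psi_k,\pm1)$ with a random sign. A negative example is $(0,\zeta)$ with $\zeta$ uniform on $[-2,2]$. Then
$$V_k^+=-\psi_k,\quad V_k^-=0,\quad U_k=2\psi_k+\tfrac73,\quad\Phi=2\bar\psi+\tfrac{10}3,\quad\mathrm{AUC}=\tfrac12-\tfrac14\bar\psi.$$
The last identity holds because all positive scores lie in $[-2,2]$.

**Remark.** For the objective $\Phi$, a single neuron $h(w;x)=s\cos(\langle w,a\rangle+\varphi)$ with input $x=(s,a,\varphi)\in\mathbb R^{d+2}$ also works. Extend $-\psi_k$ from $\mathcal W$ to a smooth compactly supported function. Fourier inversion writes it as $s_0\,\mathbb E\cos(\langle w,a\rangle+\varphi_0)$ for a constant $s_0$ and a random pair $(a,\varphi_0)$. Use positives $(\sqrt2s_0,a,\varphi_0\pm\pi/4)$ with a random sign, and negatives with $s=0$. The positive scores have mean $-\psi_k$ and constant second moment. So $V_k^\pm$ are as above, and $U_k$ changes only by a constant.

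### C.2 Lemmas

**Lemma 8.** *On $\mathcal G$ the data are well defined and satisfy Assumption 1. Moreover, on $\mathcal W$ we have $\nabla^2\Phi\succeq1.92I$ and $\|\nabla\psi_k-\nabla\bar\psi\|\le1200c$, and the minimizer $w^*$ is interior.*

*Proof.* Let $\chi_k=\psi_k-\|w\|^2/2$, and consider its summand $i$, with $j=j_i$. Since $\|S_{k,i}\|_\circ\le16j$, this summand consists of at most two multilinear forms whose norms add up to at most $50jc^j$. Each form has at most $2j$ arguments, all in the unit ball. So its $l$-th derivative has norm at most
$$50jc^j\,4^j\,l!\le200c\,l!.$$

Different summands of $\chi_k$ involve disjoint blocks. By Cauchy–Schwarz, $\|\nabla^l\chi_k\|\le200c\,l!$ for $l\ge2$. At $w=0$, only the summand $i=1$ can have a nonzero value or gradient. Hence $\|\nabla\chi_k(0)\|\le200c$, and on $\mathcal W$ we have $\|\nabla\chi_k\|\le600c$ and $|\chi_k|\le800c$.

Since $c\le10^{-4}$, these bounds give $|\psi_k|\le0.58$, part (iii) with $M=3$, the drift bound, and $\nabla^2\Phi\succeq1.92I$. Strong convexity gives part (ii). Together with $\|\nabla\Phi(0)\|\le400c$, it also gives $\|w^*\|\le400c<1$ and $\Phi(0)-\Phi_*\le(400c)^2/2\le\mu/200$. ∎

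The next lemma shows that the minimizer follows the chain.

**Lemma 9.** *On $\mathcal G$, we have $\|w_{R+1}^*\|\ge\varrho_{R+1}$ and $\|\operatorname{dir}(w_{R+1}^*)-u_{R+1}\|\le10^{-3}$.*

*Proof.* Let $Q_i(v)=c^{j_i}(\theta_iS_i+\bar Z_i)Y(v)$, with $\bar Z_i=0$ for clean links. For $\|v\|\le1$,
$$\|Q_i(v)\|\le\theta_i\|v\|/4,\qquad\|DQ_i(v)\|\le\theta_i/4.$$
Put $e_i=w_i^*-Q_i(w_{i-1}^*)$. The equation $\nabla\bar\psi(w^*)=0$ says that $e_{R+1}=0$ and that, for $i\le R$,
$$e_i=\begin{cases}DQ_{i+1}(w_i^*)^\top e_{i+1}&\text{if link } i+1\text{ is clean},\\ DQ_{i+1}(w_i^*)^\top w_{i+1}^*&\text{if it is masked.}\end{cases}$$

We first show $\|e_i\|\le\eta\|w_i^*\|$ by backward induction. If this holds for $i+1$, then
$$\|w_{i+1}^*\|\le\|Q_{i+1}(w_i^*)\|/(1-\eta)\le\|w_i^*\|.$$
Masked links have $\theta_{i+1}\le\eta$. So in both cases $\|e_i\|\le\frac\eta4\|w_{i+1}^*\|\le\eta\|w_i^*\|$.

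Now let $v_i=\operatorname{dir}(w_i^*)$ and $a_i=\|v_i-u_i\|$. We show by forward induction that
$$\|w_i^*\|\ge\varrho_i,\qquad a_i\le72\,i\,\eta\,(j_1\cdots j_i)^7.$$
Both hold for $i=0$. For the step, write $j=j_i$. Then
$$Q_i(w_{i-1}^*)=\theta_i\big(c\|w_{i-1}^*\|\big)^j\big(S_iY(v_{i-1})+z\big),\qquad\|z\|\le14j\eta.$$
Regularity gives $\|S_iY(v_{i-1})\|\ge\frac12-8j^2a_{i-1}\ge0.4$. Hence $\|w_i^*\|\ge\|Q_i(w_{i-1}^*)\|/(1+\eta)\ge\varrho_i$.

The term $z$ changes the direction by at most $70j\eta$, and $e_i$ changes it by at most $2\eta$. By (6), $a_i\le j^7a_{i-1}+72j\eta$. This completes the induction, and $a_{R+1}\le72\cdot10^{-5}$. ∎

For the next two lemmas, fix the randomness of the protocol. A machine whose polynomial is not a valid input sends zeros. Let $\Pi$ be the list of all replies, which has at most $KBR$ bits. The server's messages and its output are functions of $\Pi$. We do not condition on $\mathcal G$.

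**Lemma 10.** *For every $i$, $\ I\big(S_i;\Pi\mid u_0,(S_l)_{l\ne i}\big)\le8\theta_i^2KBR$.*

*Proof.* For a clean link, bound the information by the entropy of $\Pi$.

For a masked link, fix $u_0$ and the other $S_l$. For any $S\in\mathbb R^{m\times N}$, let $P_S(\tau)$ be the probability that $\Pi=\tau$ when $S_i=S$. As a function of $S$ this is a Gaussian convolution, so it is smooth, and it is either positive or identically zero. Differentiating the Gaussian densities gives
$$\nabla_S\log P_S(\tau)=\theta_im\sum_{k\in\mathcal K_i}\mathbb E[Z_{k,i}\mid\Pi=\tau].$$

Given $u_0$ and all the $S_l$, the machines' inputs are independent. The event $\Pi=\tau$ is a product set, so they remain independent given $\Pi$. For $k\ne k'$ it follows that
$$\mathbb E\big\langle\mathbb E[Z_{k,i}\mid\Pi],\ \mathbb E[Z_{k',i}\mid\Pi]\big\rangle=\mathbb E\langle Z_{k,i},Z_{k',i}\rangle=0.$$

Let $Z$ be the stack of the matrices $Z_{k,i}$, $k\in\mathcal K_i$. The distance between two means is at most $W_2$, so Lemma 5 gives
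$$\mathbb E\|\mathbb E[Z\mid\Pi]\|_F^2\le\tfrac2mI(Z;\Pi)\le\tfrac2mKBR.$$
Therefore $\mathbb E\|\nabla_S\log P_S(\Pi)\|_F^2\le2\theta_i^2mKBR$ for every $S$.

The posterior of $S_i$ given $\Pi=\tau$ has density proportional to $P_S(\tau)$ with respect to $\nu_{j_i}$. Apply the second inequality of Lemma 5 to this posterior and average over $\tau$. On $SO(m)$ the gradient is a projection of the Euclidean gradient, so the same bound applies. The information is at most $\frac4m\cdot2\theta_i^2mKBR$. ∎

Let $\mathcal F_t$ consist of the replies in the first $t$ rounds together with $u_0,\dots,u_t$. Define
$$\rho_t=\mathbb E\,W_1\big(\mathrm{Law}(u_{t+1}\mid\mathcal F_t),\ \mathrm{uniform}\big).$$

**Lemma 11.** $\rho_R\le6\cdot10^{-4}$.

*Proof.* We have $\rho_0=0$.

Split the matrices $S_i$ and $Z_{k,i}$ into an odd side and an even side, according to $i$. The sides are independent given $u_0$. Each reply, and each $u_i$, is a function of one side and of items revealed earlier. Revealing such a function preserves conditional independence. So the two sides are independent given $\mathcal F_t$, for every $t$.

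Fix $1\le t\le R$, and write $S=S_{t+1}$ and $j=j_{t+1}$. Let $\Pi'$ be the round-$t$ replies of the owners of link $t$. Let $\Pi''$ be those of the owners of link $t+1$. Given $\mathcal F_{t-1}$, the pairs $(u_t,\Pi')$ and $(S,\Pi'')$ are independent.

Using optimal couplings with independent auxiliary randomness, draw two new variables.

- Draw $\tilde u$ from $(\mathcal F_{t-1},u_t)$ so that it is uniform given $\mathcal F_{t-1}$ and $\mathbb E\|u_t-\tilde u\|=\rho_{t-1}$.
- Draw $\tilde S$ from $(\mathcal F_{t-1},\Pi'',S)$ so that it has law $\nu_j$ given $(\mathcal F_{t-1},\Pi'')$ and
$$\mathbb E\|S-\tilde S\|_F^2\le\frac{16}m\,I(S;\mathcal F_{t-1},\Pi'')\le\frac{128\,\theta_{t+1}^2KBR}m.$$

The first inequality is Lemma 5. The second follows from Lemma 10, because $(\mathcal F_{t-1},\Pi'')$ is a function of $\Pi$, $u_0$ and $(S_l)_{l\ne t+1}$, and $S$ is independent of the last two.

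Given $\mathcal F_{t-1}$, the triples $(u_t,\Pi',\tilde u)$ and $(S,\Pi'',\tilde S)$ are independent. This has two consequences.

1. $\tilde u$ is uniform and independent of $(S,\tilde S)$. By (4) and (1), $\mathbb E\|(S-\tilde S)Y(\tilde u)\|^2\le128\eta^2$. Also, (7) applies to $(S,\tilde u)$.
2. $\tilde S$ has law $\nu_j$ given $(\mathcal F_t,\tilde u)$. So $\operatorname{dir}(\tilde SY(\tilde u))$ is uniform given $\mathcal F_t$.

By the second fact,
$$\rho_t\le\mathbb E\big\|\operatorname{dir}(SY(u_t))-\operatorname{dir}(\tilde SY(\tilde u))\big\|.$$
When $(S,\tilde u)$ is regular, compare both vectors with $\operatorname{dir}(SY(\tilde u))$. By (6), the distance is at most $j^7\|u_t-\tilde u\|+4\|(S-\tilde S)Y(\tilde u)\|$. Otherwise it is at most $2$. By the first fact and $m\ge1/\eta$,
$$\rho_t\le j^7\rho_{t-1}+46\eta+12j^2/m\le j^7\rho_{t-1}+58J^2\eta.$$
Unrolling gives $\rho_R\le58RJ^9\eta\le6\cdot10^{-4}$. ∎

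### C.3 Main Proof of Lemma 2

Let $\hat u$ be the direction of block $R+1$ of the output, or any fixed unit vector if that block is zero. It is a function of $\mathcal F_R$. Since $m\ge10^5$, Lemma 11 gives
$$\mathbb E|\langle\hat u,u_{R+1}\rangle|\le\rho_R+m^{-1/2}\le0.004.$$
So with probability at least $0.98$, the event $\mathcal G$ holds and $|\langle\hat u,u_{R+1}\rangle|\le0.4$.

In that case Lemma 9 gives $|\langle\hat u,\operatorname{dir}(w_{R+1}^*)\rangle|\le\frac12$. The distance from $w_{R+1}^*$ to the line spanned by $\hat u$ is then at least $\frac{\sqrt3}2\varrho_{R+1}$. By Lemma 8,
$$\Phi(\hat w)-\Phi_*\ge0.96\,\|\hat w-w^*\|^2\ge0.72\,\varrho_{R+1}^2.$$

This holds for every value of the protocol's randomness. By averaging, some fixed instance in $\mathcal G$ has this error with probability at least $0.98$. ∎

## Appendix D. Proofs of Theorem 2 and Corollary 1

### D.1 Proof of Theorem 2

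Fix $c$ as in Lemma 2 and put $\Lambda_i=\log(1/\varrho_i)$. Then
$$\Lambda_i=j_i\big(\Lambda_{i-1}+\log(1/c)\big)+\log(4/\theta_i).$$
Hence $t$ consecutive links of degree $j$ and strength $\theta$ raise a value $\Lambda$ to at most
$$\Lambda+t\big(C_2+\log\tfrac1\theta\big)\quad\text{if } j=1,\qquad\qquad j^t\big(\Lambda+C_2+\log\tfrac1\theta\big)\quad\text{if } j\ge2,\tag{8}$$
where $C_2=\log(4/c^2)$.

If a chain satisfies the conditions of Lemma 2 and ends with $\Lambda\le L/2-1$, then $R^*$ is at least its number of links. A single clean link of degree one gives $R^*\ge1$, since (1) is vacuous for $R=0$.

All chains below have $R+1\le L$ and $J\le L$. So $\eta=d^{-o(1)}$ and $m=d^{1-o(1)}\ge1/\eta$. We write $C$ for a sufficiently large constant, and we ignore a chain whose prescribed length is not positive.

**(a)** We use two chains.

*The total bandwidth.* Let $j=1$ if $\gamma\le2-\delta$, and $j=\lceil2\gamma\rceil$ otherwise. Take clean links of degree $j$. Their number is $\lfloor L/C\rfloor$ if $j=1$, and $\lfloor\log_j(L/C)\rfloor$ otherwise.

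We have $m\binom mj\ge KB\,d^{\delta/2}$. This is immediate for $j=1$. For $j\ge2$ it follows from $\binom mj\ge(m/j)^j\ge d^{j/2}\ge KB$, where we used $j\le L$. So (1) holds, and (8) gives $\Lambda\le L/4$. Therefore $R^*=\Omega(L)$ if $\gamma\le2-\delta$, and $R^*=\Omega(1+\log L/\log\gamma)$ if $\gamma\ge2+\delta$.

*The individual bandwidth.* Let $j=1$ if $\beta\le2-\delta$, and $j=\lceil2\beta\rceil$ otherwise. Take $\lfloor L/(C\log K)\rfloor$ links of degree $j$ if $j=1$, and $\lfloor\log_j(L/(C\log K))\rfloor$ otherwise. If this number is positive, then $\log K\le L\le m/2$.

Give all links strength $\theta=1/(\eta\sqrt K)$ if $K\ge\eta^{-4}$, and $\theta=1$ otherwise. Then (2) holds, $\theta^2K\le\eta^{-4}$, and $\theta\ge K^{-1/2}$. As before, $m\binom mj\ge B\,d^{\delta/2}$, which gives (1). By (8), $\Lambda\le L/4$. Together with $R^*\ge1$, this yields the last term of $\mathcal R$ in its second and third cases.

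**(b)** Clean links of degree $q$ satisfy (1), because $KB\le d^{q+1-\delta}$ and $m\binom mq=d^{q+1-o(1)}$. If $p=q$, take $\lfloor\log_qL-C\rfloor$ of them. Since $\mathcal R_{q,q}=\log_qL$, this proves the claim.

If $p<q$, begin with $\lfloor\log_q\bar L-C\rfloor$ such links. After them $\Lambda\le\bar L/4$. Continue with $t$ masked links of degree $p$ and strength $\theta$, where
$$\theta^2=\frac{\eta^2m\binom mp}{KBR}=\frac{d^{p+1-o(1)}}{KB}.$$
Condition (1) holds with equality. Condition (2) holds because $\theta^2\le d^{-\delta}$, $K\theta^2\ge d^{\delta-o(1)}$ and $K\le d^{q+1}$.

It remains to choose $t$. If the value below is not positive, we add no masked links.

- For $p\ge2$, take $t=\lfloor\log_p(L/\bar L)-C\rfloor$. If $t>0$, then $\bar L=\log d$, and (8) gives $\Lambda=O(p^t\log d)\le L/4$.
- For $p=1$, each masked link adds $(\frac12+o(1))\log(KB/d^2)$ to $\Lambda$. Fix any $\zeta\in(0,1)$ and take $t=\lfloor(1-\zeta)L/\log(KB/d^2)-C\rfloor$. Since $\log(KB/d^2)\ge\delta\log d$, we get $\Lambda\le L/2-1$ for large $d$.

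Adding the numbers of clean and masked links gives $R^*\ge\mathcal R_{p,q}-O(1)$. ∎

### D.2 Proof of Corollary 1

The quantity $R^*$ is nonincreasing in $B$.

Suppose the condition on $K$ holds, and take $B=\omega d$. Then $\gamma\ge L^{c_0}$ and $\log K\ge c_0L$. Theorem 1(a) gives $R^*=O(1)$.

Conversely, suppose $R^*=O(1)$. Increase $B$ to $d^\beta$ for a constant $\beta\ge3$. The third case of Theorem 2(a) forces $\gamma\ge L^{\Omega(1)}$ and $\log K=\Omega(L)$. Since $\log_dK=\gamma-\beta$ and $L\to\infty$, this is the stated condition. ∎
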